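# Distributed Kernel Gradient Descent for Minimum Error Entropy: Sharp Bandwidth Requirements and Rates Faster than Least Squares

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hu, Wu and Zhou showed that distributed kernel gradient descent for the minimum error entropy principle attains the least squares rate $N^{-r/(2r+s)}$, provided that the bandwidth $h$ grows like a high power of the sample size $N$. We strengthen their theorem in two ways. Under their hypotheses, we reduce the bandwidth error from $N^{(p+3/2)/(2r+s)}h^{-2p}$ to $h^{-2p}\log N$ and admit polynomially more machines. When the noise is independent of the input, we show that the bandwidth may instead tend to zero, for every noise law, and that the algorithm can then outperform least squares. For $1/2<r\le1$ and a noise density with a jump, the rate on one machine is $N^{-r/(r+s+1/2)}$ up to logarithms. The main tool is a uniform concentration inequality for the pairwise gradient at small bandwidths.

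**Keywords.** Distributed learning, minimum error entropy, gradient descent, U-statistics, irregular noise

## 1 Introduction

In divide and conquer learning, each machine fits its own block of data and the outputs are averaged. For the square loss this preserves the minimax rate as long as the blocks are not too small. This is known for kernel ridge regression [19], gradient descent [13] and spectral algorithms [12].

The minimum error entropy (MEE) principle replaces the square loss by a nonconvex pairwise loss with a bandwidth $h$. Hu, Wu and Zhou [10] analyzed its distributed gradient descent implementation. Guo, Hu and Wu [7] studied supervised and semi-supervised distributed MEE, and Wang and Hu [17] treated distributed pairwise gradient methods. Meng, Mao and Guo [15] recently relaxed the restriction on the number of machines for the analogous pointwise robust losses. All these works aim at the least squares rate. The analyses in [10, 15] reach it by taking $h$ so large that the loss is almost quadratic, so they cannot show an advantage over least squares. For small $h$, Fan, Hu, Wu and Zhou [3] used Fourier methods to prove consistency of the global empirical minimizer under independent noise. They also gave a heteroscedastic counterexample.

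This paper makes three contributions.

1. For the algorithm and hypotheses of [10], we improve both the bandwidth term and the number of machines. For the Gaussian window the first is sharp up to logarithms, and so is the second when $r\le1$.
2. For independent noise with an arbitrary law, we bound the error of gradient descent started at zero and run with a decreasing bandwidth. No moment, density or symmetry is required. The rate is polynomially faster than that of every linear estimator when the noise has a jump or an atom.
3. We prove a uniform bound for the MEE gradient, based on the fact that its variance is controlled by the curvature of the risk at every bandwidth.

Decreasing the bandwidth during training is the kernel annealing heuristic of Erdogmus and Principe [2]. That irregular noise permits faster nonparametric rates is known from boundary regression [8, 11, 14], where the methods use the endpoints of the noise distribution. To our knowledge, such rates have not been proved for MEE gradient descent.

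Section 2 states the results. Sections 3 and 4 contain concentration inequalities and lemmas, and Section 5 proves the upper bounds. Section 6 proves the lower bounds, and Section 7 discusses limitations.

**Table 1: Recurring notation**

| Notation | Meaning |
|---|---|
| $N,\ k,\ m=N/k\ge2$ | total sample size, number of machines, local sample size |
| $\ell$ | $\log(4N/\delta)$, where $1-\delta\in(0,1)$ is the confidence |
| $\Vert\cdot\Vert_2$ | norm of $L^2(\rho_X\times\rho_X)$ |
| $\Vert\cdot\Vert$ | Hilbert space norm or operator norm |
| $\Vert\xi\Vert_{L^q}$ | $(\mathbb E\Vert\xi\Vert^q)^{1/q}$ |
| $c,\ C$ | positive constants independent of $N,k,h,\delta$ |

## 2 Main results

We observe $N$ independent copies of $(X,Y)$, where $Y=f^*(X)+\epsilon$ and $X$ has law $\rho_X$ on a compact set. Write $\tilde f(x,x')=f(x)-f(x')$. Given a Mercer kernel $K$, let $\mathcal H$ be the reproducing kernel Hilbert space of
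$$\tilde K((x,x'),(u,u'))=\langle K_x-K_{x'},K_u-K_{u'}\rangle_K .$$
Assume $\|\tilde K_{(x,x')}\|\le1$. Put $L=\mathbb E[\tilde K_{(X,X')}\otimes\tilde K_{(X,X')}]$ and $L_\lambda=L+\lambda I$, where a prime denotes an independent copy. Then $\|f\|_2=\|L^{1/2}f\|$ on $\mathcal H$.

We always assume the capacity and source conditions of [10], with $0<s\le1$ and $r>1/2$:
$$\mathcal N(\lambda):=\operatorname{Tr}(LL_\lambda^{-1})\le C_0\lambda^{-s}\quad(\lambda>0),\qquad \tilde f^*=L^{r-1/2}g,\quad g\in\mathcal H,\ \|g\|\le R. \tag{1}$$
For a window $G$, put $\psi_h(v)=-vG'(v^2/2h^2)$.

**Definition 2.1.** Split the sample into blocks $D_1,\dots,D_k$ of size $m$. Given step sizes $\eta_t$ and bandwidths $h_t$, set $\tilde f_{1,l}=0$ and
$$\tilde f_{t+1,l}=\tilde f_{t,l}+\frac{\eta_t}{m^2}\sum_{i,j\in D_l}\psi_{h_t}\big(y_i-y_j-\tilde f_{t,l}(x_i,x_j)\big)\tilde K_{(x_i,x_j)} . \tag{2}$$
The output is $\bar f=k^{-1}\sum_l\tilde f_{T+1,l}$.

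With $h_t\equiv h$ this is the algorithm of [10]. The main theorem there states that, for $k\le N^{\frac{r-1/2}{2r+s}}/\log^5N$ and with confidence $1-\delta$,
$$\|\bar f-\tilde f^*\|_2\le C\Big\{N^{-\frac r{2r+s}}+N^{\frac{p+3/2}{2r+s}}h^{-2p}\Big\}\log^4\frac{12}\delta . \tag{3}$$
Our first result uses no further assumption on the distribution or the window. Define
$$\zeta=\min\Big\{2r+s-1,\ \ 2r-1+s(2-r),\ \ r+\frac{s+1}2\Big\}.$$

**Theorem 2.2.** *Assume (1), $|Y|\le M$, $\mathbb E[\epsilon|X]=0$, and $|G'(v)+1|\le c_pv^p$ on $[0,1]$ for some $p>0$. Take $h_t\equiv h$, $\eta_t=\eta t^{-\theta}$ with $0<\eta\le1$ and $0\le\theta<1$, and $T\asymp N^{\frac1{(2r+s)(1-\theta)}}$. There is a constant $c_*>0$ such that, if*
$$k\le c_*N^{\frac{\zeta}{2r+s}}\ell^{-3},\qquad h^{-2p}\le c_*N^{-\frac1{4r+2s}}, \tag{4}$$
*then with confidence $1-\delta$,*
$$\|\bar f-\tilde f^*\|_2\le C\Big\{N^{-\frac r{2r+s}}\sqrt{\log(4/\delta)}+h^{-2p}\log N\Big\}.$$

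The condition on $h$ only excludes cases in which the bound (3) does not tend to zero.

For pointwise losses, the bandwidth term in [15] is $N^{\frac{p+1}{2r+s}}h^{-2p}$. For one round of averaging, [15] has $r+\frac{s-1}2$ in place of $\zeta$ in probability. In expectation it has $2r-1+\frac s2$ for $r\le1$, and $\max\{\min(2r-1,2),\,r+\frac{s-1}2\}$ for $r>1$. Each of these is strictly smaller than $\zeta$. For $r\le1$, the exponent $\zeta$ equals the one that Lin and Cevher [12] obtained in expectation for the square loss.

For example, let $r=1$, $s=1/2$ and $p=1$. Up to logarithms, the rate $N^{-2/5}$ is guaranteed under the following conditions.

| Result | Machines | Bandwidth |
|---|---|---|
| [10] | $k\le N^{1/5}$ | $h\ge N^{7/10}$ |
| [15], pointwise loss | $k\le N^{3/10}$ ($N^{1/2}$ in expectation) | $h\ge N^{3/5}$ |
| Theorem 2.2 | $k\le N^{3/5}$ | $h\ge N^{1/5}$ |

We turn to small bandwidths. Let $\epsilon$ be independent of $X$, and use the Gaussian window $G(v)=e^{-v}$, so that $\psi_u(v)=ve^{-v^2/2u^2}$. The noise enters through
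$$a(u)=\mathbb E\,\psi_u'(\epsilon-\epsilon'),\qquad Q(u)=\sup_v\mathbb P(v\le\epsilon\le v+u),\qquad \nu(h)=\inf_{u\ge h}\frac{a(u)}{Q(u)} .$$
Here $a$ is the curvature of the risk at $\tilde f^*$, and $Q$ is Lévy's concentration function. We shall see that $0<\nu(h)\le1$ for every law. Put $k_*=\sqrt k$ if the noise is symmetric about some point, and $k_*=k$ otherwise.

**Theorem 2.3.** *Assume (1) with $1/2<r\le1$. Let $G(v)=e^{-v}$, and let $\epsilon$ be independent of $X$ with an arbitrary law. Fix $0<h\le1$ and $0<\nu\le\nu(h)$, and take*
$$T=\Big\lceil(\nu N/h^2)^{\frac1{2r+s}}\Big\rceil,\qquad h_t=h\max\Big\{1,\sqrt{T/(2t)}\Big\},\qquad c_0\le\eta_t\,a(h_t)\le1,$$
*where $c_0>0$. If*
$$k_*\le c_*\,h\,T^{r-1/2}\ell^{-4}, \tag{5}$$
*then with confidence $1-\delta$,*
$$\|\bar f-\tilde f^*\|_2\le C\Big(\frac{h^2}{\nu N}\Big)^{\frac r{2r+s}}\log\frac4\delta . \tag{6}$$
*The constants $c_*,C$ depend only on $r,s,R,C_0,c_0$ and a lower bound for $Q(1)$.*

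Thus $h^2/\nu(h)$ takes the place of the noise variance. It is always bounded on $(0,1]$, and it can tend to zero with $h$.

**Corollary 2.4.** *In the setting of Theorem 2.3, fix the noise law and put $\Lambda=k_*\ell^4$.*

*(i) For every law, the rate $N^{-r/(2r+s)}$ is attained with any $h$ such that $C\Lambda N^{-\frac{r-1/2}{2r+s}}\le h\le1$.*

*(ii) Suppose the law has no density in $H^1(\mathbb R)$, $\delta$ is fixed, and $k_*\le N^b$ with $b<\frac{r-1/2}{2r+s}$. Then $h=1/\log N$ and $\nu=\nu(h)$ give the error $o(N^{-r/(2r+s)})$.*

*(iii) Suppose $\nu(u)\ge c_1u^\alpha$ on $(0,1]$ with $0\le\alpha<2$, and $\Lambda\le cN^{\frac{r-1/2}{2r+s}}$. Then a suitable $h$ gives, with confidence $1-\delta$,*
$$\|\bar f-\tilde f^*\|_2\le C\Big(\frac{\Lambda^{2-\alpha}}N\Big)^{\frac r{1+s+\alpha(r-1/2)}}\log\frac4\delta . \tag{7}$$
*This applies in the following cases, with $\eta_t=\eta\max\{1,h_t^{-2\alpha}\}$ for a small constant $\eta$:*

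- *$\alpha=1$, for every density of bounded variation with at least one jump;*
- *$0<\alpha<1$, for the gamma law of shape $\alpha$;*
- *$\alpha=0$, for every law with an atom.*

For uniform noise, which satisfies the hypotheses of [10], the rate in (7) is $(\sqrt k/N)^{r/(r+s+1/2)}$ up to logarithms. With $r=1$, $s=1/2$ and bounded $k$, the rate $N^{-2/5}$ improves to $N^{-1/2}$ for a jump and to $N^{-2/3}$ for an atom.

The last statement describes what cannot be improved.

**Proposition 2.5.**

*(a) Take the Gaussian window, for which $p=1$, and the steps and stopping time of Theorem 2.2. For some distribution satisfying its hypotheses, $k=1$ and $6\le h=o(N^{1/4})$ give an error of at least $ch^{-2}$ with probability tending to one. For every $m$, some such distribution gives an error of at least $cm^{-r}$ with probability at least $1/3$.*

*(b) Let the eigenvalues of $L$ be $\asymp j^{-1/s}$, and let the noise be independent of $X$. Suppose its Fisher information is at most $J$, where $J\ge1/N$. Then every estimator has error at least $c(NJ)^{-r/(2r+s)}$ with probability at least $c$, for some $f^*$ satisfying (1). For any centered noise of positive finite variance, every estimator linear in the responses has worst-case mean square error at least $cN^{-2r/(2r+s)}$.*

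*(c) For every $h\le1/2$ there is a bounded symmetric noise law with $Q(1)\ge1/2$, $\nu(h)\ge ch$ and Fisher information at most $8/h$.*

*(d) Suppose the total variation distance between the laws of $\epsilon$ and $\epsilon+v$ is at most $C|v|^\alpha$, as in the three cases of Corollary 2.4(iii). Then every estimator has error at least $cN^{-r/(1+\alpha(r-1/2))}$ with probability at least $1/4$, on some problem satisfying (1) with $L$ of rank one.*

By (a), the bandwidth term in Theorem 2.2 is sharp up to the logarithm, and so is the range of $k$ when $r\le1$. By (b) and (c), the bound (6) is minimax optimal for the laws in (c), throughout the range (5). By (d), the exponent in (7) is optimal in the limit $s\to0$.

## 3 Concentration inequalities for U-statistics

We use three published inequalities. The first two are due to Pinelis [16, Theorems 4.1 and 3.5]. For martingale differences $d_j$ in a separable Hilbert space and $q\ge2$,
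$$\Big\|\sum d_j\Big\|_{L^q}\le C\sqrt q\,\Big\|\Big(\sum\mathbb E_{j-1}\|d_j\|^2\Big)^{1/2}\Big\|_{L^q}+Cq\,\big\|\max_j\|d_j\|\big\|_{L^q}. \tag{8}$$
If $\|d_j\|\le c_j$, then
$$\mathbb P\Big(\Big\|\sum d_j\Big\|\ge y\Big)\le2\exp\Big(-\frac{y^2}{2\sum c_j^2}\Big). \tag{9}$$
For independent centered $d_j$, symmetrization, (9) and Minkowski's inequality give
$$\Big\|\sum d_j\Big\|_{L^q}\le C\sqrt q\,\Big(\sum\|d_j\|_{L^q}^2\Big)^{1/2}. \tag{10}$$

The third is the Bernstein inequality of [9]. Let $W_i$ be i.i.d. centered symmetric matrices with $\|W_i\|\le B$, $\|\mathbb EW_i^2\|\le v$ and $\operatorname{Tr}\mathbb EW_i^2\le vd$. Then
$$\mathbb P\Big(\Big\|\frac1n\sum_{i\le n}W_i\Big\|>\sqrt{\frac{2vy}n}+\frac{By}{3n}\Big)\le\frac{2dy}{e^y-y-1}. \tag{11}$$
The bound does not involve the dimension, so it extends to Hilbert–Schmidt operators by finite-dimensional compression.

For a bounded symmetric Hilbert space valued function $F(z,z')$, write
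$$U_l(F)=\frac1{m(m-1)}\sum_{i\ne j\in D_l}F(z_i,z_j),\qquad \hat L_l=U_l(\tilde K\otimes\tilde K).$$
We omit $l$ when only one block is involved. Part (a) of the next lemma is a moment form of [10, Theorem 3.2].

**Lemma 3.1.** *(a) For $1\le j\le k$ and $q\ge2$,*
$$\Big\|\frac1j\sum_{l\le j}U_l(F)-\mathbb EF\Big\|_{L^q}\le C\sqrt{\frac{q\,\mathbb E\|F\|^2}{jm}}+\frac{Cq\sup\|F\|}{jm}.$$
*(b) For $0<\lambda\le1$ and $q\ge2+\log(1/\lambda)$, in operator norm,*
$$\big\|L_\lambda^{-1/2}(\hat L-L)L_\lambda^{-1/2}\big\|_{L^q}\le C\sqrt{\frac q{m\lambda}}+\frac{Cq}{m\lambda}.$$

*Proof.* Following Hoeffding, permute each block and pair consecutive points. The statistic is then an average, over permutations, of means of $j\lfloor m/2\rfloor$ independent copies of $F$. By Minkowski's inequality it suffices to bound one such mean. Part (a) follows from (8).

For (b), let $w=L_\lambda^{-1/2}\tilde K$. Then $0\preceq w\otimes w\preceq\lambda^{-1}I$ and $\mathbb E(w\otimes w)^2\preceq\lambda^{-1}LL_\lambda^{-1}$. Apply (11) with $B=v=d=1/\lambda$ and integrate the tail. ∎

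At small bandwidths, the conditional mean $PF(z)=\mathbb E_{z'}F(z,z')$ is much smaller than $F$, and Lemma 3.1 is too crude. We need a Hilbert space bound in the style of Giné, Latała and Zinn [5].

**Lemma 3.2.** *Suppose*
$$\mathbb E\|PF\|^2\le A_1^2,\quad \|PF\|\le B_1,\quad \mathbb E\|F\|^2\le A_2^2,\quad \sup_z\mathbb E_{z'}\|F(z,z')\|^2\le B_2^2,\quad \|F\|\le B_3 .$$
*If $2\le q\le\bar q$ and $\bar q\ge\log m$, then*
$$\|U(F)-\mathbb EF\|_{L^q}\le C\Big(\sqrt{\frac qm}A_1+\frac{\bar q(B_1+A_2)}m+\frac{\bar q^{3/2}B_2}{m^{3/2}}+\frac{\bar q^2B_3}{m^2}\Big).$$

*Proof.* Put $H(z,z')=F(z,z')-PF(z)-PF(z')+\mathbb EF$ and $d_j=\sum_{i<j}H(z_i,z_j)$. Then
$$U(F)-\mathbb EF=\frac2m\sum_i\big(PF(z_i)-\mathbb EF\big)+\frac2{m(m-1)}\sum_jd_j .$$
By (8), the first sum gives the terms with $A_1$ and $B_1$.

The $d_j$ are martingale differences. The quantity $(\mathbb E_{j-1}\|d_j\|^2)^{1/2}$ is the norm of $\sum_{i<j}H(z_i,\cdot)$ in the Hilbert space of square integrable vector-valued functions. By (8) in that space, its $L^{\bar q}$ norm is at most $C(\sqrt{\bar qm}A_2+\bar qB_2)$.

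Applying (8) conditionally on $z_j$ gives $\|d_j\|_{L^{\bar q}}\le C(\sqrt{\bar qm}B_2+\bar qB_3)$. Taking the maximum over $j$ costs a factor $m^{1/\bar q}\le e$. A last use of (8), with Minkowski's inequality, yields
$$\Big\|\sum d_j\Big\|_{L^{\bar q}}\le C\big(\bar qmA_2+\bar q^{3/2}\sqrt mB_2+\bar q^2B_3\big).\qquad∎$$

## 4 Lemmas

Given numbers $0<\gamma_t\le1$, put $\tau_t=1+\sum_{i<t}\gamma_i$ and $\pi_i^t(A)=\prod_{j=i}^{t-1}(I-\gamma_jA)$. The recursion $x_{t+1}=(I-\gamma_tA)x_t+\gamma_tv_t$ has the solution
$$x_t=\pi_1^t(A)x_1+\sum_{i<t}\gamma_i\pi_{i+1}^t(A)v_i . \tag{12}$$
Estimates of the following kind are standard [13, 18]. A proof is in the appendix.

**Lemma 4.1.** *Let $0\preceq A\preceq I$ and $0\le\mu\le1/\tau_t$. Then:*

*(a) $\|(A+\mu)^\alpha\pi_i^t(A)\|\le C_\alpha(1+\tau_t-\tau_i)^{-\alpha}$ for $\alpha\ge0$;*

*(b) $\|(A+\mu)\sum_{i=j}^{t-1}\gamma_i\pi_{i+1}^t(A)\|\le2$ for $j\ge1$;*

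*(c) $\sum_{i<t}\gamma_i\tau_i^{-\alpha}\|(A+\mu)\pi_{i+1}^t(A)\|\le C\tau_t^{-\alpha}\log\tau_t$ for $0\le\alpha\le1$;*

*(d) $\sum_{i<t}\gamma_i\|A^{1/2}\pi_{i+1}^t(A)\|\le C\sqrt{\tau_t}$.*

Write $|f|_\mu=\|L_\mu^{1/2}f\|$ and $|f|_\mu^*=\|L_\mu^{-1/2}f\|$. Then $\|f\|_2\le|f|_\mu$ and $\|f\|\le\mu^{-1/2}|f|_\mu$, and $|f|_\mu^*$ decreases in $\mu$. By (a) and (1), the sequence $b_t=-\pi_1^t(L)\tilde f^*$ satisfies
$$|b_t|_\mu\le C\tau_t^{-r}\quad(\mu\le1/\tau_t),\qquad \|b_t\|\le C\tau_t^{1/2-r}. \tag{13}$$

For the rest of this section the window is Gaussian and $\epsilon$ is independent of $X$. Put
$$\phi_u(v)=\mathbb E\psi_u(v-\epsilon),\qquad\Psi_u(v)=\mathbb E\psi_u(v+\epsilon-\epsilon').$$
Let $\chi$ be the characteristic function of $\epsilon$, and let $W$ be standard normal. Since $\psi_u(v)=u\,\mathbb E[W\sin(Wv/u)]$,
$$\Psi_u(v)=u\,\mathbb E\big[W\sin(Wv/u)|\chi(W/u)|^2\big],\qquad a(u)=\mathbb E\big[W^2|\chi(W/u)|^2\big]\in(0,1]. \tag{14}$$
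The positivity of $|\chi|^2$ also underlies the consistency proofs in [3]. As $u\to\infty$, both $a(u)$ and $Q(u)$ tend to one, so $\nu(h)\le1$.

**Lemma 4.2.** *Write $a=a(u)$, $Q=Q(u)$ and $M_n=C\,n!\,u^{1-n}$, with a large absolute constant $C$. For all $n\ge0$ and $v\in\mathbb R$,*
$$|\psi_u^{(n)}|\le M_n,\qquad|\phi_u^{(n)}|\le M_nQ,\qquad\mathbb E\,\psi_u^{(n)}(v-\epsilon)^2\le M_n^2Q, \tag{15}$$
$$\mathbb E\,\phi_u^{(n)}(\epsilon)^2\le M_n^2\,Q\,a, \tag{16}$$
$$|\Psi_u'(v)-a|\le Ca\log(e/a)\,v^2/u^2 . \tag{17}$$
*Moreover, $a\ge cQ^3$ with an absolute constant $c$.*

*Proof.* Replacing $\epsilon$ by $\epsilon/u$, we may take $u=1$. Cauchy's estimate on circles of radius one gives $|\psi_1^{(n)}(v)|\le Cn!\,e^{-v^2/4}$. Summing over unit intervals, each of probability at most $Q$, gives (15).

Plancherel's identity, the bound $w^{2n}e^{-w^2/2}\le2^nn!$ and (14) give
$$\int(\phi_1^{(n)})^2=\int w^{2n+2}e^{-w^2}|\chi(w)|^2dw\le\sqrt{2\pi}\,2^nn!\,a .$$
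On a unit interval $I$, every smooth function $f$ satisfies $\sup_If^2\le\int_I(2f^2+f'^2)$. Hence $\mathbb Ef(\epsilon)^2\le Q\int(2f^2+f'^2)$. Take $f=\phi_1^{(n)}$ and use $2^n(n+1)!\le C(n!)^2$ to obtain (16).

By (14), $|\Psi_1'(v)-a|\le\frac{v^2}2\mathbb E[W^4|\chi(W)|^2]$. For $y=4\log(e/a)$, this expectation is at most
$$ya+e^{-y/4}\,\mathbb E[W^4e^{W^2/4}]\le Ca\log(e/a).$$
This proves (17).

Finally, let $f(v)=\mathbb Ee^{-(v-\epsilon)^2}$. Then $\int f=\sqrt\pi$ and $\sup f\ge Q/e$, and Plancherel's identity gives $\int f'^2=\sqrt{\pi/2}\,a$. Therefore
$$(Q/e)^{3/2}\le\tfrac32\int f^{1/2}|f'|\le C\sqrt a.\qquad∎$$

The next lemma is the main tool. For fixed $e\in\mathcal H$, define the centered and normalized gradient
$$Z_u(e)=\frac{U(F_e)-\mathbb EF_e}{a(u)},\qquad F_e(z,z')=\psi_u\big(\epsilon-\epsilon'-e(x,x')\big)\tilde K_{(x,x')}.$$

**Lemma 4.3.** *Suppose $0<\lambda\le Q(h)$, $0<\nu\le\nu(h)$ and $m\nu\lambda\ge4\ell^2$. For every $u\ge h$ there is a random variable $\Gamma_u$ with*
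$$\|\Gamma_u\|_{L^q}\le C\sqrt{\frac{q\lambda^{-s}}{\nu m}}\qquad(2\le q\le2\ell)$$
*such that, simultaneously for all $e,e'\in\mathcal H$ of norm at most $u/2$,*
$$|Z_u(0)|_\lambda^*\le u\,\Gamma_u,\qquad|Z_u(e)-Z_u(e')|_\lambda^*\le2\Gamma_u\|e-e'\| .$$

*Proof.* Write $a=a(u)$ and $Q=Q(u)$. Consider the functions
$$F^{[n]}(z,z')=\psi_u^{(n)}(\epsilon-\epsilon')\;L_\lambda^{-1/2}\tilde K_{(x,x')}\otimes\tilde K_{(x,x')}^{\otimes n},$$
with values in the Hilbert tensor product $\mathcal H^{\otimes(n+1)}$. They are symmetric, because exchanging $z$ and $z'$ multiplies both the scalar and the tensor by $(-1)^{n+1}$.

We have $\mathbb E\|L_\lambda^{-1/2}\tilde K\|^2=\mathcal N(\lambda)$. By the independence of $\epsilon$ and $X$, and by (15) and (16), Lemma 3.2 applies with
$$A_1=M_n\sqrt{Qa\,\mathcal N(\lambda)},\qquad A_2=M_n\sqrt{Q\,\mathcal N(\lambda)},$$
$$B_1=M_nQ/\sqrt\lambda,\qquad B_2=M_n\sqrt{Q/\lambda},\qquad B_3=M_n/\sqrt\lambda .$$
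Take $\bar q=2\ell$. Divide the terms with $B_1,A_2,B_2,B_3$ by $M_n\sqrt{Qa\lambda^{-s}/m}$. Using $a\ge\nu Q$, the ratios are at most constant multiples of
$$\frac{\bar q}{\sqrt{m\nu\lambda}},\qquad\frac{\bar q}{\sqrt{ma}},\qquad\frac{\bar q^{3/2}}{\sqrt{(m\lambda)(ma)}},\qquad\frac{\bar q^2}{\sqrt{(m\lambda)(mQ)(ma)}} .$$
Each is at most one, since $ma$, $mQ$ and $m\lambda$ are all at least $m\nu\lambda\ge\bar q^2$. Therefore
$$a^{-1}\|U(F^{[n]})-\mathbb EF^{[n]}\|_{L^q}\le C\,n!\,u^{1-n}\sqrt{\frac{q\lambda^{-s}}{\nu m}} .$$
Define
$$\Gamma_u=\frac1{ua}\sum_{n\ge0}\frac{(n+1)(u/2)^n}{n!}\,\|U(F^{[n]})-\mathbb EF^{[n]}\| .$$
Minkowski's inequality gives the moment bound.

By (15), the Taylor series of $\psi_u$ converges uniformly for increments of size at most $u/2$. Thus, for $\|e\|\le u/2$,
$$L_\lambda^{-1/2}Z_u(e)=\frac1a\sum_{n\ge0}\frac{(-1)^n}{n!}\big(U(F^{[n]})-\mathbb EF^{[n]}\big)[e^{\otimes n}],$$
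where the brackets denote contraction of the last $n$ factors. The two remaining claims follow, since $\|e^{\otimes n}-e'^{\otimes n}\|\le n(u/2)^{n-1}\|e-e'\|$. ∎

## 5 Proofs

The diagonal terms in (2) vanish. Each update is therefore $(1-1/m)\eta_t$ times a U-statistic. In both proofs, $c_*$ is chosen last.

### 5.1 Error bound for a constant bandwidth

*Proof of Theorem 2.2.* Put
$$\gamma_t=(1-1/m)\eta_t,\qquad\lambda=1/\tau_{T+1}\asymp N^{-\frac1{2r+s}},\qquad\omega=\sqrt{\ell/(m\lambda)} .$$
Let $r_0=\min\{r,1\}$ and $r_1=\min\{r-r_0,1/2\}$. Checking the three ranges of $r$ gives $2r+s-\zeta=1+r-r_0-(1-s)r_1$. Hence (4) implies
$$\omega^2\ell^2\le Cc_*\lambda^{r-r_0-(1-s)r_1}\le Cc_* . \tag{18}$$

On one machine, let $g_t$ be the sequence (2) with $\psi_h(v)$ replaced by $v$. By (12),
$$g_t-\tilde f^*=\hat b_t+n_t,\qquad\hat b_t=-\pi_1^t(\hat L)\tilde f^*,\qquad n_t=\frac2m\sum_i\epsilon_iP_t\kappa_i,$$
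where $P_t=\sum_{i<t}\gamma_i\pi_{i+1}^t(\hat L)$ and $\kappa_i=\frac1{m-1}\sum_{j\ne i}\tilde K_{(x_i,x_j)}$. We bound in turn the averages of $\hat b_{T+1}$ and $n_{T+1}$, and the difference between the MEE iterate and $g_{T+1}$.

*Step 1: the bias.* Put $\Delta=L-\hat L$ and $\beta_t=\lambda^{(1-s)r_1}\tau_t^{-r_0}$. By (13), the function $F=b_t(x,x')L_\lambda^{-1/2}\tilde K_{(x,x')}$ satisfies
$$\mathbb E\|F\|^2\le\min\{\lambda^{-1}\|b_t\|_2^2,\ \mathcal N(\lambda)\|b_t\|^2\}\le\frac{C\tau_t^{-2r}}\lambda\min\{1,\lambda^{1-s}\tau_t\}\le\frac{C\beta_t^2}\lambda,$$
$$\sup\|F\|\le C\lambda^{-1}\tau_t^{-r}(\lambda\tau_t)^{1/2}\le C\beta_t/\lambda .$$
Here we used $r_1\le1/2$, $r-r_1\ge r_0$ and $\lambda\tau_t\le1$.

Apply Lemma 3.1 and Markov's inequality with $q=C\ell$. Since $kT\le N^C$, the following bounds hold with confidence $1-\delta/4$, on all machines and for all $t\le T+1$:
$$\|L_\lambda^{-1/2}\Delta L_\lambda^{-1/2}\|\le C\omega\le\tfrac12,\qquad|\Delta b_t|_\lambda^*\le C\omega\beta_t,\qquad|\bar\Delta b_t|_\lambda^*\le\frac{C\omega\beta_t}{\sqrt k}. \tag{19}$$
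A bar denotes the average over machines. This event depends only on the inputs, and on it $L_\lambda\preceq2(\hat L+\lambda)$.

The difference $d_t=\hat b_t-b_t$ starts at zero and obeys two recursions:
$$d_{t+1}=(I-\gamma_t\hat L)d_t+\gamma_t\Delta b_t=(I-\gamma_tL)d_t+\gamma_t(\Delta b_t+\Delta d_t).$$
As in [10, 13], we use the first locally and average the second. The first, with Lemma 4.1(c), gives $|d_t|_\lambda\le C\omega\beta_t\log N$. Hence $|\Delta d_t|_\lambda^*\le C\omega^2\beta_t\log N$. The second then gives
$$|\bar d_{T+1}|_\lambda\le C\Big(\sqrt{\frac\ell{N\lambda}}\log N+\omega^2\log^2N\Big)\lambda^{r_0+(1-s)r_1}\le C\lambda^r\sqrt{\log(4/\delta)} .$$
The last step uses (18), the relation $(N\lambda)^{-1/2}\asymp\lambda^{r+(s-1)/2}$, and $r_0+(s-1)/2>0$. By (13), the average of $\hat b_{T+1}$ satisfies the same bound.

*Step 2: the noise.* Condition on inputs satisfying (19). The $\epsilon_i$ are independent, centered and bounded by $2M$. Jensen's inequality and Lemma 4.1(b) give
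$$\frac1m\sum_i(P_t\kappa_i)\otimes(P_t\kappa_i)\preceq P_t\hat LP_t\preceq4(\hat L+\lambda)^{-1}\preceq8L_\lambda^{-1}. \tag{20}$$
So the sum of $\|L^{1/2}P_{T+1}\kappa_i\|^2$ over all $N$ observations is at most $8N\mathcal N(\lambda)$. By (9), with confidence $1-\delta/4$,
$$\|\bar n_{T+1}\|_2\le C\sqrt{\mathcal N(\lambda)\log(4/\delta)/N}\le C\lambda^r\sqrt{\log(4/\delta)} .$$

We also apply (9) and (20) to the scalars $n_t(x_i,x_j)$. With confidence $1-\delta/4$, they are at most $C\omega\le C$ in absolute value, for all machines, all local pairs and all $t\le T+1$. Since $\|\hat b_t\|\le R$, all residuals $y_i-y_j-g_t(x_i,x_j)$ are then bounded by a constant $B$.

*Step 3: the nonlinearity.* Put $v_t=\tilde f_{t,l}-g_t$, and suppose $\|v_i\|\le1$ for $i\le t$. The MEE residuals up to time $t$ are then bounded by $B+1$, which is at most $h$ by (4). At these residuals,
$$|\psi_h(v)-v|\le c_p|v|^{2p+1}h^{-2p}\le Ch^{-2p}.$$
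By the polar decomposition of the sampling operator, every average $\frac1{m(m-1)}\sum_{i\ne j}c_{ij}\tilde K_{(x_i,x_j)}$ equals $\hat L^{1/2}w$ for some $w$ with $\|w\|\le\max|c_{ij}|$. Hence
$$v_{i+1}=(I-\gamma_i\hat L)v_i+\gamma_i\hat L^{1/2}w_i,\qquad\|w_i\|\le Ch^{-2p}\qquad(i\le t).$$
Lemma 4.1(d) and (4) give $\|v_{t+1}\|\le C\lambda^{-1/2}h^{-2p}\le1$. By induction, the recursion holds up to time $T$. Lemma 4.1(c) then yields
$$\|v_{T+1}\|_2\le\sqrt2\,\|(\hat L+\lambda)^{1/2}v_{T+1}\|\le Ch^{-2p}\log N .$$
Adding the three bounds proves the theorem. ∎

### 5.2 The local path with a decreasing bandwidth

We now work under the hypotheses of Theorem 2.3 and reset the notation:
$$\gamma_t=(1-1/m)\eta_ta(h_t),\qquad\lambda=\frac1{T+1},\qquad\omega=\frac{\sqrt k}{hT^{r-1/2}}\le c_*\ell^{-4}.$$
Here $c_0/2\le\gamma_t\le1$, so $c_0t/2\le\tau_t\le t$.

Condition (5) forces $T\ge2$. Thus $\nu N/h^2\ge(T/2)^{2r+s}$, which gives
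$$m\nu\ge\frac{T^{1+s}}{8\omega^2}. \tag{21}$$
Covering a unit interval by intervals of length $h$ gives $Q(h)\ge hQ(1)/2$, and (5) gives $h\ge T^{-1/2}/c_*$. For small $c_*$, the hypotheses of Lemma 4.3 therefore hold. They also imply $T\le m$ and $a(h_t)\ge1/m$.

By (21), $\|\Gamma_{h_t}\|_{L^q}\le C\omega\sqrt{q/T}$ for $2\le q\le2\ell$. Apply Markov's inequality at $q=2\ell$ and a union bound over $kT\le N$ events. With confidence $1-\delta/4$,
$$\Gamma_{h_t}\le C\omega\sqrt{\ell/T}\qquad\text{on all machines, for all }t\le T. \tag{22}$$

Since $\Psi_u$ is odd, $\mathbb EF_e=-\mathbb E[\Psi_u(e(X,X'))\tilde K_{(X,X')}]$. Writing $Z_t=Z_{h_t}$, the local error $e_t=\tilde f_{t,l}-\tilde f^*$ satisfies
$$e_{t+1}=(I-\gamma_tL)e_t+\gamma_t\big(Z_t(0)+E_t(e_t)\big), \tag{23}$$
where
$$E_t(e)=Z_t(e)-Z_t(0)-\mathbb E\Big[\Big(\frac{\Psi_{h_t}(e(X,X'))}{a(h_t)}-e(X,X')\Big)\tilde K_{(X,X')}\Big].$$
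Let $e_t^0$ solve (23) with $e_1^0=0$. This is the path obtained from the same inputs and noise when $f^*=0$. By (12), $e_{T+1}^0=S+V$ with
$$S=\sum_{t\le T}\gamma_t\pi_{t+1}^{T+1}(L)Z_t(0),\qquad V=\sum_{t\le T}\gamma_t\pi_{t+1}^{T+1}(L)E_t(e_t^0).$$

**Theorem 5.1.** *On the event (22), every machine satisfies*
$$\|e_{T+1}-e_{T+1}^0\|_2\le CT^{-r},\qquad\|V\|_2\le C\ell^3\omega\sqrt k\,T^{-r}.$$

*Proof.* Let $\mathcal B_t$ be the ball in $\mathcal H$ with center zero and radius $\ell^{-1/4}\omega^{1/2}h_t\le h_t/2$. We first show that
$$|E_t(e)-E_t(e')|_\lambda^*\le C\sqrt\ell\,\omega\,|e-e'|_{1/t}\qquad(e,e'\in\mathcal B_t). \tag{24}$$
For the random part of $E_t$, this follows from Lemma 4.3, (22) and $\|e\|\le\sqrt T|e|_{1/t}$.

For the other part, (17) and $a(h_t)\ge1/m$ show that $v\mapsto\Psi_{h_t}(v)/a(h_t)-v$ has Lipschitz constant at most $C\ell\cdot\ell^{-1/2}\omega$ on $|v|\le\ell^{-1/4}\omega^{1/2}h_t$. Moreover, $|\mathbb E[\varphi\tilde K]|_\lambda^*\le\|\varphi\|_2$ for every scalar function $\varphi$, by the Cauchy–Schwarz inequality. This proves (24).

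Since $h_t/h\le T/t$, Lemma 4.3 and (22) also give
$$|Z_t(0)|_\lambda^*\le C\sqrt{\ell k}\;T^{1-r}/t . \tag{25}$$

We claim that both paths satisfy
$$|e_t|_{1/t}\le A\,\ell^{3/2}\sqrt k\;T^{1-r}/t\qquad(t\le T+1) \tag{26}$$
for a constant $A$. Suppose this holds at all times $i<t$. Since $h_i\ge h\sqrt{T/(2i)}$,
$$\frac{\|e_i\|}{h_i}\le\frac{\sqrt i\,|e_i|_{1/i}}{h_i}\le\sqrt2A\ell^{3/2}\omega\le\ell^{-1/4}\omega^{1/2},$$
provided $2A^2c_*\le1$. So $e_i\in\mathcal B_i$, and (24) applies with $e'=0$.

Insert (13), (24) and (25) into (12), and use Lemma 4.1(c) with $\alpha=1$ and $\mu=1/t\ge\lambda$. This gives
$$|e_t|_{1/t}\le Ct^{-r}+C\big(1+A\ell^{3/2}\omega\big)\ell^{3/2}\sqrt k\;T^{1-r}/t,$$
with $C$ independent of $A$. Since $r\le1$, we have $t^{-r}\le2T^{1-r}/t$. Choosing $A$ large and then $c_*$ small proves (26), including the case $t=1$.

Both paths therefore stay in the balls $\mathcal B_t$. Subtract their recursions, and use (24) and Lemma 4.1(c) with $\alpha=r$:
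$$t^r|e_t-e_t^0|_{1/t}\le C+C\ell^{3/2}\omega\,\max_{i<t}\,i^r|e_i-e_i^0|_{1/i}.$$
The factor $C\ell^{3/2}\omega$ is at most $1/2$, so the left side is bounded by $2C$. This is the first assertion.

Finally, (24) and (26) give $|E_t(e_t^0)|_\lambda^*\le C\ell^2\omega\sqrt k\,T^{1-r}/t$. Lemma 4.1(c) gives the second assertion. ∎

### 5.3 Error bound for the average

*Proof of Theorem 2.3.* By Theorem 5.1 it remains to bound $\bar S$ and $\bar V$.

For $t\ge T/2$ the bandwidth equals $h$, so $Z_t(0)$ does not depend on $t$. Apply Lemma 4.1(b) to these terms and Lemma 4.1(a) to the earlier ones:
$$\|S\|_2\le2h\Gamma_h+\frac CT\sum_{t<T/2}h_t\Gamma_{h_t}.$$
Since $\sum_{t\le T}h_t\le2hT$, for $2\le q\le2\ell$ we obtain
$$\|L^{1/2}S\|_{L^q}\le Ch\omega\sqrt{q/T}=C\sqrt{qk}\,T^{-r}.$$
The $k$ copies of $S$ are independent and centered. By (10), $\|L^{1/2}\bar S\|_{L^q}\le CqT^{-r}$. Taking $q=2\log(4/\delta)$ gives $\|\bar S\|_2\le CT^{-r}\log(4/\delta)$ with confidence $1-\delta/4$.

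If $k_*=k$, then (5) says that $\omega\sqrt k\le c_*\ell^{-4}$. Theorem 5.1 then gives $\|\bar V\|_2\le CT^{-r}$.

Now suppose the noise is symmetric. Reflecting all noise variables on one machine preserves their law and changes the sign of every $\epsilon_i-\epsilon_j$. Since $\psi_u$ is odd, it changes the signs of $e_t^0$ and $S$, and hence of $V$. The copies $V_1,\dots,V_k$ are thus independent and symmetric. Multiplying them by independent random signs does not change their joint law. Applying (9) to these signs gives, with confidence $1-\delta/2$,
$$\|\bar V\|_2\le\frac1k\Big(2\log\frac4\delta\,\sum_l\|V_l\|_2^2\Big)^{1/2}.$$
On the event (22), each $\|V_l\|_2$ is at most $C\sqrt k\,T^{-r}$. So $\|\bar V\|_2\le CT^{-r}\sqrt{\log(4/\delta)}$.

In both cases (6) follows from $T^{-r}\le(h^2/\nu N)^{r/(2r+s)}$. ∎

The iterates always satisfy $\|\tilde f_{T+1,l}\|\le\sum_t\eta_th_t\le N^{5/2}$. Taking $\delta=N^{-9}$ therefore turns (6) and (7) into mean square bounds, at the cost of logarithms. These can be compared directly with the bound for linear estimators in Proposition 2.5(b).

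### 5.4 Learning rates

*Proof of Corollary 2.4.* (i) Lemma 4.2 gives $\nu(h)\ge cQ(h)^2\ge cQ(1)^2h^2/4$. Take $\nu$ equal to this lower bound, so that $T\asymp N^{1/(2r+s)}$.

(ii) The hypothesis implies $\int w^2|\chi(w)|^2dw=\infty$. By (14) and monotone convergence, $a(u)/u^3\to\infty$ as $u\to0$. Lemma 4.2 gives $a/Q\ge ca^{2/3}$, so $a(u)/(u^2Q(u))\to\infty$. For $u\ge u_0$ we also have $a(u)/Q(u)\ge cQ(u_0)^2$. Together these show that $\nu(h)/h^2\to\infty$ as $h\to0$. Condition (5) holds for large $N$, and (6) gives the claim.

(iii) Take $\nu=c_1h^\alpha$ and put $T_0=(c_1Nh^{\alpha-2})^{1/(2r+s)}$. The function $h\mapsto c_*hT_0^{r-1/2}$ increases continuously from zero. By the assumption on $\Lambda$, it equals $\Lambda$ at some $h\le1$. For this $h$, condition (5) holds and
$$T_0^{\,1+s+\alpha(r-1/2)}=c_1N(c_*/\Lambda)^{2-\alpha}.$$
Now (6) gives (7).

For the three examples it suffices to show that
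$$a(u)\asymp\min(u,1)^{2\alpha},\qquad Q(u)\le C\min(u,1)^\alpha .$$
For an atom, this follows from $a\ge cQ^3$. For the gamma law, it follows from (14), the formula $|\chi(w)|^2=(1+w^2)^{-\alpha}$ and the form of the density.

A density of bounded variation is bounded, so $Q(u)\le Cu$. Let $\mu$ be its distributional derivative, a finite signed measure. Then $|w\chi(w)|=|\hat\mu(w)|$, and (14) becomes
$$\frac{a(u)}{u^2}=\iint e^{-(v-v')^2/2u^2}\,d\mu(v)\,d\mu(v').$$
The right side is bounded. As in Wiener's lemma, dominated convergence shows that it tends to the sum of the squared jumps as $u\to0$. This sum is positive. For $u$ bounded away from zero, use $cQ^3\le a\le1$. ∎

## 6 Examples and lower bounds

We prove Proposition 2.5. Parts (a) and (d) use the input space $\{0,1\}$, the kernel $K(x,x')=xx'$ and $\mathbb P(X=1)=\vartheta\le1/2$. Then $L$ has the single eigenvalue $\sigma=2\vartheta(1-\vartheta)$, and the capacity condition holds with $C_0=1$ for every $s$. The function $f(x)=bx$ has $\|\tilde f\|_2=\sqrt\sigma|b|$. It satisfies the source condition when $|b|\le R\sigma^{r-1/2}$.

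*(a)* Take $\vartheta=1/2$ and $f^*=0$. Let $\epsilon=0$ when $X=0$. When $X=1$, let $\epsilon$ equal $2$ or $-1$, with probabilities $1/3$ and $2/3$. Let $N_x$ count the inputs equal to $x$. The slope of the iterate obeys
$$b_{t+1}=b_t+\eta_t\frac{2N_0N_1}{N^2}H(b_t),\qquad H(b)=\frac1{N_1}\sum_{i:\,x_i=1}\psi_h(y_i-b). \tag{27}$$
For $h\ge6$ we have $-1\le H'\le-1/2$ on $[-1,2]$, and $H(-1)\ge0\ge H(2)$. So $H$ has a root $\hat b$ there with $|\hat b|\ge|H(0)|$, and $b_t$ moves monotonically from $0$ towards $\hat b$. Since $\sum_{t\le T}\eta_t\to\infty$, we have $|b_{T+1}|\ge|\hat b|/2$ with probability tending to one. Finally,
$$H(0)=\tfrac23\big(e^{-2/h^2}-e^{-1/(2h^2)}\big)+O_P(N^{-1/2})\le-\frac1{2h^2}+O_P(N^{-1/2}).$$
This proves the first claim.

For the second, take $\vartheta=1/(2m)$, $\epsilon=0$ and $f^*(x)=bx$ with $b=R\sigma^{r-1/2}$. By the local version of (27), every local slope stays in $[0,b]$. It equals zero if the block contains no input equal to one, which has probability at least $1/2$. By Markov's inequality, the averaged slope is at most $3b/4$ with probability at least $1/3$. The error is then at least $R\sigma^r/4$.

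*(b)* This is the classical lower bound (compare [1, 6]) with the dependence on $J$ made explicit. The $L^2$-orthonormal eigenfunctions of $L$ can be written as $\tilde\varphi_j$, with $\mathbb E\varphi_j=0$ and $\mathbb E\varphi_j^2=1/2$. Put
$$d=\lceil(NJ)^{s/(2r+s)}\rceil,\qquad b^2=cd^{-1-2r/s}\asymp(NJ)^{-1}.$$
Then $f^*=\sum_{j\le d}\theta_j\varphi_j$ satisfies (1) whenever all $|\theta_j|\le b$.

Give the $\theta_j$ independent priors with density $b^{-1}\cos^2(\pi\theta/2b)$ on $[-b,b]$. The van Trees inequality [4] bounds the Bayes mean square error from below by the reciprocal of the sum of the sample and prior informations. Here it reads
$$\mathbb E(\hat\theta_j-\theta_j)^2\ge\frac1{NJ/2+\pi^2/b^2}\ge cb^2 .$$
Apply it to the coefficients of the estimator, clipped to $[-b,b]$. The sum $\sum_j(\hat\theta_j-\theta_j)^2$ is at most the squared error, is bounded by $4db^2$, and has mean at least $cdb^2$. So it exceeds $cdb^2/2\asymp(NJ)^{-2r/(2r+s)}$ with probability bounded below.

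The mean square error of a linear estimator depends on centered independent noise only through its variance. It therefore equals the error under Gaussian noise of the same variance, to which the first claim applies.

*(c)* Take $\epsilon=U_1+h(U_2+U_3)$, with independent $U_i$ uniform on $[-1/2,1/2]$. Then $Q(u)\le\min(u,1)$ and $Q(1)\ge1/2$. For $u\ge h$, restricting (14) to $|W|\le1$ gives
$$a(u)\ge cu^2\,\mathbb E\big[\sin^2(W/2u)\mathbf 1_{|W|\le1}\big]\ge c\min(u,1)^2 .$$
Hence $\nu(h)\ge ch$. The two edges of the density are rescaled copies of the distribution function $\Phi$ of $U_2+U_3$, which satisfies $\Phi'^2\le2\Phi$. The Fisher information is therefore $\frac2h\int_{-1}^1\Phi'^2/\Phi\le8/h$.

*(d)* Compare $f^*=0$ with $f^*(x)=R\sigma^{r-1/2}x$. Their distance is $R\sigma^r$. The total variation distance between the two sample laws is at most $CN\vartheta^{1+\alpha(r-1/2)}$. This is at most $1/2$ for $\vartheta=cN^{-1/(1+\alpha(r-1/2))}$. By Le Cam's two-point argument, every estimator has error at least $R\sigma^r/2$ with probability at least $1/4$ under one of the two laws. ∎

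## 7 Conclusions and discussion

The bandwidth needed by distributed MEE gradient descent depends on how the noise is related to the input. If only the conditional mean of the noise is controlled, the bandwidth causes an error of order $h^{-2p}$ up to a logarithm, and for the Gaussian window this error can occur. If the noise is independent of the input, there is no such term. A shrinking bandwidth then exploits jumps and atoms of the noise law without knowing where they are.

The results have several limitations.

- Theorem 2.3 uses smoothness only up to $r=1$. Smoother targets inherit the rate for $r=1$. For noise with a jump and bounded $k$, that rate is still faster than $N^{-r/(2r+s)}$ for every $r$ when $s\le1/2$.
- For a fixed irregular law and $s>0$, the exponents in (7) and Proposition 2.5(d) differ. We do not claim that (7) is minimax optimal.
- For asymmetric noise with a jump, (7) depends on $N$ and $k$ only through $m$, up to logarithms, so it shows no gain from averaging. For symmetric noise the effective sample size is $\sqrt{Nm}$.
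- As in [10], the stopping time depends on $r$ and $s$. The tuning in Theorem 2.3 also needs the order of magnitude of $a$ and a lower bound for $\nu(h)$. We have not analyzed a data-driven choice.

## Appendix

*Proof of Lemma 4.1.* For $x\in[0,1]$ and $y=1+\tau_t-\tau_i$, we have $0\le\pi_i^t(x)\le e^{1-xy}$ and $\mu\le1/y$. Thus
$$(x+\mu)^\alpha\pi_i^t(x)\le y^{-\alpha}(xy+1)^\alpha e^{1-xy}\le C_\alpha y^{-\alpha},$$
which is (a). Part (b) follows from the identity $x\sum_{i=j}^{t-1}\gamma_i\pi_{i+1}^t(x)=1-\pi_j^t(x)$ and from $\mu\sum_{i<t}\gamma_i\le1$.

For $v\in[\tau_i,\tau_{i+1}]$ we have $v\le2\tau_i$ and $1+\tau_t-v\le2(1+\tau_t-\tau_{i+1})$. Hence
$$\sum_{i<t}\frac{\gamma_i}{\tau_i(1+\tau_t-\tau_{i+1})}\le4\int_1^{\tau_t}\frac{dv}{v(1+\tau_t-v)}=\frac{8\log\tau_t}{1+\tau_t}.$$
Together with (a) and $\tau_i^{-\alpha}\le\tau_t^{1-\alpha}/\tau_i$, this gives (c). The same comparison with $\int_1^{\tau_t}(1+\tau_t-v)^{-1/2}dv$ gives (d). ∎
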